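# Stable Couplings Are Nearly Optimal: A Dimension-Free Price of Stability for Multisample Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Multisample Flow Matching pairs noise with data inside each minibatch, either by optimal transport or by the cheaper Gale–Shapley stable matching. The two perform similarly in experiments, although a stable matching can cost polynomially more than an optimal one. We show that Gaussian noise limits this loss, whatever the data. In every dimension and at every batch size, the root-mean-square length of the stable coupling exceeds that of the optimal batch coupling by less than 3.3. For general noise and Lipschitz costs, the worst additive gap equals, up to universal factors, the largest standard deviation of a 1-Lipschitz function of the noise. For data of unit scale per coordinate, it follows that the training loss, straightness error and excess transport cost of the flow are $O(\sqrt d)$ in the large-batch limit. The order of their sum is sharp, and none of them need vanish. The bound improves to $O(\log d)$ when the optimal map has a bounded Lipschitz constant.

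## 1 Introduction

The flow learned by Flow Matching depends on how noise and data are paired during training. Pooladian et al. (2023) proposed to pair them within batches of size $k$. For the optimal pairing, BatchOT, their Theorem 4.2 gives three limits as $k\to\infty$: the optimal training loss vanishes, the trajectories become straight, and the transport cost becomes optimal.

They also proposed the *Stable* coupling, which uses only rankings and takes time $O(k^2\log k)$ in place of $O(k^3)$. It did as well in their ImageNet experiments. To reach a fixed sample quality at two resolutions, it needed 14 and 11 function evaluations, against 14 and 12 for BatchOT. However, their theorem does not cover it, and in the worst case a stable matching is longer than an optimal one by a factor of order $k^{\log_2(3/2)}$ (Reingold & Tarjan, 1981; Emek et al., 2011).

Generative modeling has a feature that the worst case lacks: one side of the matching is Gaussian. We therefore ask: *how much can stability cost when the noise is Gaussian and the data are arbitrary?*

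**Contributions:** We show that stability costs at most a universal additive constant (Theorem 3.1), and we determine the corresponding constant for every noise distribution up to a universal factor (Theorem 3.3). We then examine the three limits above. For the Stable coupling they hold up to an error linear in the Wasserstein distance (Corollary 4.1), and all three can fail at that order (Theorem 4.2). For regular data the error is logarithmic (Theorem 4.3). All proofs are in Appendix A.

## 2 Preliminaries

Write $\gamma=\mathcal N(0,I_d)$. The noise law $q_0$ and the data law $q_1$ have finite second moments, and $W=W_2(q_0,q_1)$. Logarithms are natural.

### 2.1 BatchOT and Stable Couplings

Draw independent samples $X_1,\dots,X_k\sim q_0$ and $y_1,\dots,y_k\sim q_1$. Unless stated otherwise, the cost is $c(x,y)=\|x-y\|$.

BatchOT chooses a matching that minimizes the sum of $c^2$. A matching is *stable* if any two of its pairs $(x,y),(x',y')$ satisfy
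$$c(x',y)\ge\min\{c(x,y),\,c(x',y')\}.\tag{1}$$
Listing the pairs by increasing cost shows that stable matchings are exactly the outputs of the greedy rule: match a cheapest remaining pair, and repeat. We break ties first by independent uniform marks on the noise points, and then by data index. For Gaussian noise and Euclidean cost, ties almost surely occur only between identical data points, so this convention does not affect the coupling.

A uniformly chosen pair of either matching has marginals $q_0$ and $q_1$. Denote its law by $q_k^{\rm OT}$ or $q_k^{\rm St}$, and set
$$C_k^{\rm OT}=\big(\mathbb E_{q_k^{\rm OT}}\,c^2\big)^{1/2},\qquad C_k^{\rm St}=\big(\mathbb E_{q_k^{\rm St}}\,c^2\big)^{1/2}.$$

### 2.2 Three Criteria for a Flow

Given a coupling $(x_0,x_1)\sim q$, let $p_t$ be the law of $x_t=(1-t)x_0+tx_1$. The Joint CFM objective is minimized by $u_t(x)=\mathbb E[x_1-x_0\mid x_t=x]$.

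Let $(z_t)_{t\in[0,1]}$ be a random absolutely continuous path with $\dot z_t=u_t(z_t)$ for almost every $t$, and $z_t\sim p_t$ for every $t$. Such a path exists by the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1), and our results hold for every choice of it. If a flow $\psi_t$ of $u_t$ generates $p_t$, one can take $z_t=\psi_t(z_0)$.

The *optimal loss*, *straightness error* and *excess transport cost* are
$$
\begin{aligned}
\mathcal L&=\int_0^1\mathbb E\|x_1-x_0-u_t(x_t)\|^2\,dt,\\
S&=\int_0^1\mathbb E\|\dot z_t\|^2\,dt-\mathbb E\|z_1-z_0\|^2,\\
\mathcal E&=\mathbb E\|z_1-z_0\|^2-W^2 .
\end{aligned}
$$
All three are nonnegative. Since conditional expectation is an orthogonal projection, they satisfy the identity of Liu et al. (2022),
$$\mathcal L+S+\mathcal E=\mathbb E\|x_1-x_0\|^2-W^2=:\mathcal D.\tag{2}$$
We call $\mathcal D$ the *defect* of the coupling. Empirical measures converge in mean square for $W_2$, so $C_k^{\rm OT}\to W$ and $\mathcal D_k^{\rm OT}\to0$.

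## 3 The Price of Stability at Every Batch Size

### 3.1 Gaussian Noise

**Theorem 3.1.** *Let $q_0=\gamma$. For all $d,k\ge1$ and every $q_1$,*
$$C_k^{\rm OT}\le C_k^{\rm St}\le C_k^{\rm OT}+\kappa,\qquad \kappa=\sqrt{8+4\log2}<3.3 .$$
*In no dimension can $\kappa$ be replaced by a number smaller than $\sqrt2$.*

In particular, the ratio of the two costs is at most $1+3.3/W$. When $W$ has order $\sqrt d$, this is $1+O(d^{-1/2})$ uniformly in $k$. There is also a version for a single batch of arbitrary data.

**Proposition 3.2.** *Fix $y_1,\dots,y_k\in\mathbb R^d$, and let $r_1,\dots,r_k$ be the lengths in their stable matching to $k$ independent samples from $\gamma$. Almost surely,*
$$\Big(\frac1k\sum_i r_i^2\Big)^{1/2}\le W_2\Big(\gamma,\frac1k\sum_j\delta_{y_j}\Big)+\sqrt{4\log 2+8\,\Xi},$$
*where $\Xi$ is distributed as the average of $k$ independent standard exponential variables.*

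The proof views the greedy rule as growing balls around the unmatched data. Each data point pays at most its distance to the region that is still unexplored. The Gaussian mass of this region evolves according to a law that does not depend on the data. By concentration, a region of substantial mass is close to most noise points, including those that an optimal coupling would have used.

The upper bounds in this section also hold, with the same proofs, when the data arrive in any prescribed order and each takes its cheapest unused noise point.

### 3.2 General Noise and Unknown Costs

Pooladian et al. (2023, Section 6.3) also consider costs that are unknown to the learner. Stable matching suits this setting, because it needs only preferences.

Let $q_0$ have finite second moment on a Polish metric space. Call $(q_1,c)$ *admissible* if $q_1$ is a law on a Polish space and $c\in L^2(q_0\otimes q_1)$ is nonnegative and 1-Lipschitz in its first argument. Define
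$$\Delta(q_0)=\sup_{k,\ (q_1,c)\text{ admissible}}\big(C_k^{\rm St}-C_k^{\rm OT}\big),\qquad \sigma(q_0)^2=\sup_{f\ 1\text{-Lipschitz}}\operatorname{Var}_{q_0}f .$$
The quantity $\sigma^2$ is the spread constant of Alon et al. (1998).

**Theorem 3.3.** *For every such $q_0$,*
$$\sigma(q_0)\le\Delta(q_0)\le120\,\sigma(q_0).$$
*Moreover, $\sqrt2\le\Delta(\gamma)\le\kappa$ in every dimension.*

Thus a family of noise laws has a bounded price of stability exactly when its 1-Lipschitz functions have uniformly bounded variance. No stronger tail condition is needed. For example, $\sigma^2$ is at most the Poincaré constant, so uniform noise on $[0,1]^d$ also has a dimension-free price.

## 4 Flow Matching with Stable Couplings

In this section $q_0=\gamma$ and the cost is Euclidean. The symbols $\mathcal L_k,S_k,\mathcal E_k,\mathcal D_k$ refer to $q_k^{\rm St}$.

### 4.1 Arbitrary Data

Squaring Theorem 3.1 and applying (2) gives the following.

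**Corollary 4.1.** *For every $q_1$ and $k$,*
$$\mathcal L_k+S_k+\mathcal E_k\le\mathcal D_k^{\rm OT}+6.6\,C_k^{\rm OT}+11 .$$
*Consequently, $\limsup_k\mathcal D_k\le6.6\,W+11$.*

If $\mathbb E\|x_1\|^2\le d$, then $C_k^{\rm OT}\le\sqrt{2d}$. The defects of Stable and BatchOT then differ by at most $10\sqrt d+11$ at every batch size. For comparison, the independent coupling with uniform data on $\{\pm1\}^d$ has defect $2\sqrt{2/\pi}\,d$.

### 4.2 All Three Criteria Can Fail

**Theorem 4.2.** *Let $q_1=\frac12(\delta_0+\delta_{Mv})$, where $\|v\|=1$ and $M\ge3\sqrt d$.*

*(i) We have $\lim_k\mathcal D_k=\sqrt{2/\pi}\,M\ge W$. This limit equals the defect of the independent coupling.*

*(ii) For $d\ge2$, each of $\mathcal L_k$, $S_k$ and $\mathcal E_k$ has limit inferior at least $c_dW$, where $c_d>0$ depends only on $d$.*

So none of the three BatchOT limits extends to the Stable coupling, and the linear dependence on $W$ in Corollary 4.1 is necessary for each of them. Taking $Mv=(3,\dots,3)$ gives data with bounded coordinates and limiting defect of order $\sqrt d$.

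### 4.3 Regular Data

The optimal map in Theorem 4.2 is discontinuous. With a Lipschitz map the defect is much smaller.

**Theorem 4.3.** *Suppose that the Brenier map $T$ from $\gamma$ to $q_1$ is $L$-Lipschitz, with $L>0$. Then*
$$\limsup_{k\to\infty}\,(\mathcal L_k+S_k+\mathcal E_k)\le\Lambda:=4L\Big[7+\log\Big(1+\frac W{2L}\Big)+\log\Big(1+\frac W2\Big)\Big].$$
*Moreover, $\mathbb E\|x_1-T(x_0)\|^2$ and $\mathbb E\|z_1-T(z_0)\|^2$ both have limit superior at most $L\Lambda$.*

If $q_1\propto e^{-U}$ with $\nabla^2U\succeq\alpha I$, one may take $L=\alpha^{-1/2}$ (Caffarelli, 2000). For centered data and fixed $\alpha>0$, rankings alone therefore recover the Brenier map in the large-batch limit with squared error $O(\log d)$, summed over all $d$ coordinates.

## 5 Related Work

**Minibatch couplings.** BatchOT was introduced into Flow Matching by Pooladian et al. (2023) and Tong et al. (2023). Boïté et al. (2026) prove consistency and semidiscrete rates, and Jeon (2026) studies sharp semidiscrete asymptotics. Chen & Levine (2026) use the defect to bound gradient variance. These results concern exact or entropic optimal transport. We know of no earlier cost guarantee for the Stable coupling in this setting.

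**Stable and greedy matching.** The worst-case ratio of total lengths in a metric space is $\Theta(k^{\log_2(3/2)})$ (Reingold & Tarjan, 1981; Emek et al., 2011). The closest works for general marginals are the following two. Ottolini & Steinerberger (2023) bound the greedy cost for concave powers of the distance, and observe numerically that greedy improves with dimension. Echenique et al. (2024) study stable transport plans and show that they attain half of the optimal welfare.

Sharper results are known for independent pair utilities or costs (Lee & Yariv, 2018; Ahlberg et al., 2024). Spatial models with both sides random are studied by Holroyd et al. (2009) and, online, by Yang & Yu (2026). Our bounds allow one side to be arbitrary, have leading factor one, and are uniform in dimension and batch size.

**Techniques.** Lemma A.1 is an instance of statistically equivalent blocks (Tukey, 1947; Fraser, 1951). We combine it with Maurey's (1991) inequality, applied to a whole nested family of sets at once. Passing from excess cost to map error in Theorem 4.3 is standard (Gigli, 2011; Li & Nochetto, 2021). Inequality (9) below is a quantitative form of the fact that straight flows require deterministic couplings (Tsimpos & Marzouk, 2025).

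## 6 Conclusion

The Stable coupling need not converge to optimal transport. Its additive loss is nevertheless controlled by the concentration of the noise alone, and for Gaussian noise that loss is bounded by a universal constant.

The best constant lies in $[\sqrt2,3.3)$ and remains undetermined. We also do not know whether the logarithms in Theorem 4.3 are necessary. Finally, our results concern exact vector fields, and at batch sizes of a few hundred, $\kappa$ can exceed the whole gain of BatchOT over independent pairing. They therefore do not by themselves predict sample quality at those sizes.

## A Theorems and Proofs

**Notation.** In A.1–A.3, the data $y_1,\dots,y_k$ are fixed, and $c\ge0$ is 1-Lipschitz in its first argument. The greedy rule matches $y_{j_i}$ at step $i$, at cost $r_i$.

A *decomposition* of $q_0$ is a family of probability measures $\lambda_1,\dots,\lambda_k$ with average $q_0$. Its cost is
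$$C(\lambda)=\Big(\frac1k\sum_j\int c(x,y_j)^2\,d\lambda_j(x)\Big)^{1/2}.$$
The laws of the noise points that BatchOT assigns to $y_1,\dots,y_k$ form a decomposition $\lambda^{\rm OT}$. Averaging over the data gives
$$\mathbb E\,C(\lambda^{\rm OT})^2=(C_k^{\rm OT})^2.\tag{3}$$

**Maurey's inequality.** If measurable $f,g:\mathbb R^d\to(-\infty,\infty]$ satisfy $f(x)+g(z)+\|x-z\|^2/4\ge0$ for all $x,z$, then
$$\int e^{-f}d\gamma\int e^{-g}d\gamma\le1.\tag{4}$$
In particular, $\gamma(A)\int e^{\operatorname{dist}(x,A)^2/4}\,d\gamma(x)\le1$ for every nonempty closed set $A$.

**Proof structure.** A.1 describes the unexplored region. A.2 and A.3 prove the upper bounds of Section 3, and A.4 proves the lower bounds. A.5 passes to large batches, and A.6 and A.7 prove the theorems of Section 4.

### A.1 The unexplored region

**Lemma A.1.** *There are random closed sets $A_1\supseteq\dots\supseteq A_k$ and variables $V_1>\dots>V_k$, the latter distributed as $k$ independent uniforms on $[0,1]$ sorted in decreasing order, such that $q_0(A_i)\ge V_i$ and*
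$$r_i\le c(x,y_{j_i})+\operatorname{dist}(x,A_i)\quad\text{for all }x\text{ and }i.\tag{5}$$
*Given the first $k-1$ steps, the law of the last noise point is at most $q_0/V_{k-1}$, where $V_0=1$.*

*Proof.* The marked noise points $(x,\omega)$ have law $\bar q=q_0\otimes{\rm Unif}[0,1]$. Let $g_i(x)$ be the minimum of $c(x,y_j)$ over the data still unmatched before step $i$. (For a prescribed arrival order, use only the arriving data point.) Step $i$ selects the remaining noise point whose key $(g_i(x),\omega)$ is lexicographically smallest.

Let $\bar A_0$ be the whole marked space. Let $\bar A_i$ consist of the points of $\bar A_{i-1}$ whose key at step $i$ exceeds the selected key, and put $V_i=\bar q(\bar A_i)$. Let $\mathcal F_i$ record the labels, positions and marks of the first $i$ selected points.

We claim that, given $\mathcal F_i$, the remaining points are independent with law $\bar q(\cdot\mid\bar A_i)$. This holds for $i=0$. Assume it for $i-1$ and condition on $\mathcal F_{i-1}$, which determines $g_i$. The $k-i+1$ keys are independent and identically distributed, and their law has no atoms because of the marks. Revealing the point with the smallest key conditions each other point only on having a larger key. This proves the claim for $i$.

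The survival function of an atomless key, evaluated at that key, is uniform. Hence, given $\mathcal F_{i-1}$, the ratio $V_i/V_{i-1}$ is distributed as the maximum of $k-i+1$ independent uniforms. This recursion characterizes the decreasing uniform order statistics.

Finally, set $A_i=\{x:g_m(x)\ge r_m\text{ for all }m\le i\}$. Then $\bar A_i\subseteq A_i\times[0,1]$, so $q_0(A_i)\ge V_i$. Every $x'\in A_i$ satisfies $c(x',y_{j_i})\ge g_i(x')\ge r_i$, and the Lipschitz property gives (5). ∎

We write $d_i(x)=\operatorname{dist}(x,A_i)$, which is nondecreasing in $i$.

### A.2 Upper bounds for Gaussian noise

Fix a realization of the sets, put $V_{k+1}=0$, and define
$$H(x)=\sum_{m=1}^k(V_m-V_{m+1})\,V_m\,e^{d_m(x)^2/4}.$$
By (4), $\int H\,d\gamma\le\sum_m(V_m-V_{m+1})\le1$. Keeping only the terms with $m\ge i$ gives
$$H(x)\ge e^{d_i(x)^2/4}\sum_{m\ge i}\frac{V_m^2-V_{m+1}^2}{2}=\frac{V_i^2}{2}\,e^{d_i(x)^2/4}.$$
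Therefore, for all $i$ and $x$,
$$d_i(x)^2\le4\log(2H(x))+8\log(1/V_i).$$

Let $\lambda$ be any decomposition of $\gamma$. Integrate the last inequality against $\lambda_{j_i}$ and average over $i$. Since $i\mapsto j_i$ is a permutation, these measures average to $\gamma$. Jensen's inequality gives $\int\log H\,d\gamma\le0$, so
$$\frac1k\sum_i\int d_i^2\,d\lambda_{j_i}\le4\log2+8\,\Xi,\qquad \Xi=\frac1k\sum_i\log\frac1{V_i}.$$
By Lemma A.1, $\Xi$ has the law of an average of $k$ independent standard exponentials. Minkowski's inequality, applied to (5) under the measure $\frac1k\sum_i\delta_i\otimes\lambda_{j_i}$, yields
$$\Big(\frac1k\sum_ir_i^2\Big)^{1/2}\le C(\lambda)+\sqrt{4\log2+8\,\Xi}.\tag{6}$$

For Proposition 3.2, take the $\lambda_j$ to be the conditional laws of an optimal plan between $\gamma$ and $\frac1k\sum_j\delta_{y_j}$.

For the upper bound in Theorem 3.1, take $\lambda=\lambda^{\rm OT}$ and take $L^2$ norms in (6) over noise and data. By (3) and $\mathbb E\,\Xi=1$, we obtain $C_k^{\rm St}\le C_k^{\rm OT}+\kappa$. The argument applies to every admissible cost, so $\Delta(\gamma)\le\kappa$. ∎

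### A.3 Upper bound in Theorem 3.3

Write $\sigma=\sigma(q_0)$. If $\sigma=0$, then $q_0$ is a point mass and all matchings have the same cost, so assume $\sigma>0$. Let $m_i=\int d_i\,dq_0$ and $m_0=0$.

**Lemma A.2.** *The functions $G=\max_i(d_i-4m_i)_+$ and $F=\max_i(m_i/4-d_i)_+$ satisfy $\int G^2dq_0\le82\sigma^2$ and $\int F^2dq_0\le5\sigma^2$.*

*Proof.* Put $s_l=2^{l+2}\sigma$. Let group $0$ consist of the indices with $m_i\le s_0$, and let group $l\ge1$ consist of those with $s_l/2<m_i\le s_l$. Each $d_i$ has variance at most $\sigma^2$, so Chebyshev's inequality gives two bounds:

- For the last index $i$ of a nonempty group $l\ge0$, we have $q_0(d_i>2s_l)\le4^{-l}/16$.
- For the first index $i$ of a nonempty group $l\ge1$, we have $q_0(d_i<s_l/4)\le4^{-l}$.

These events have total probability at most $1/12+1/3<1/2$. Outside them, monotonicity in $i$ gives $m_i/4\le d_i\le4m_i$ in every group $l\ge1$. In group $0$ we have $d_i\le8\sigma$ and $m_i/4\le\sigma$. Thus the medians of $G$ and $F$ are at most $8\sigma$ and $\sigma$.

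Both functions are 1-Lipschitz, so their variances are at most $\sigma^2$. A mean lies within one standard deviation of a median, so their means are at most $9\sigma$ and $2\sigma$. The bounds follow. ∎

**The first $k-1$ pairs.** On $A_i$ we have $F\ge m_i/4$. Because the sets are nested,
$$\sum_i(m_i^2-m_{i-1}^2)\mathbf 1_{A_i}\le16F^2 .$$
Integrating gives $\sum_i(m_i^2-m_{i-1}^2)V_i\le80\sigma^2$. Summation by parts then gives
$$\frac1k\sum_{i<k}m_i^2=\sum_{i<k}(m_i^2-m_{i-1}^2)\frac{k-i}k\le80\sigma^2N,\qquad N=\max_{i<k}\frac{k-i}{kV_i},$$
with $N=0$ if $k=1$.

For $i<k$, the variable $V_i$ is the $n$-th smallest of $k$ uniforms, where $n=k-i+1\ge2$. Hence
$$\mathbb P\Big(\frac{k-i}{kV_i}>t\Big)\le\binom kn\Big(\frac n{kt}\Big)^n\le(e/t)^n .$$
Summing over $n\ge2$ gives $\mathbb P(N>t)\le2e^2/t^2$ for $t\ge2e$, so $\mathbb EN\le3e<9$. Consequently,
$$\mathbb E\,\frac1k\sum_{i<k}m_i^2\le(27\sigma)^2.\tag{7}$$

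**The last pair.** The function $f=c(\cdot,y_{j_k})$ is determined by the first $k-1$ steps. Let $\bar f=\int f\,dq_0$. Lemma A.1 and the bound $\lambda_{j_k}\le kq_0$ give
$$\mathbb E(r_k-\bar f)^2\le\sigma^2\,\mathbb E[1/V_{k-1}]=k\sigma^2,\qquad\int(f-\bar f)^2d\lambda_{j_k}\le k\sigma^2.\tag{8}$$

**Combining the bounds.** For every $x$,
$$r_i\le c(x,y_{j_i})+\begin{cases}G(x)+4m_i,&i<k,\\ |r_k-\bar f|+|f(x)-\bar f|,&i=k.\end{cases}$$
Take $\lambda=\lambda^{\rm OT}$, and apply Minkowski's inequality over the batches and over $(i,x)\sim\frac1k\sum_i\delta_i\otimes\lambda_{j_i}$. By (3), Lemma A.2, (7) and (8),
$$C_k^{\rm St}\le C_k^{\rm OT}+(10+108+2)\sigma.\qquad∎$$

### A.4 Lower bounds in Theorems 3.1 and 3.3

Let $f\in L^2(q_0)$ have positive variance and quantile function $Q$. Set $w_0(u)=(Q(u)-Q(1-u))_+$, which is nondecreasing. Parametrize the data by $w=w_0(U)+\varepsilon$, with $U$ uniform and $\varepsilon>0$. Consider costs of the form
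$$c_M(x,w)^2=M^2w^2+2Mwf(x)+g(x),\qquad g\in L^1(q_0).$$

Fix $k$ and the two batches. If $w<w'$ and $f(x)<f(x')$, then for large $M$ the pair $(x,w)$ is cheaper than both $(x',w)$ and $(x,w')$. By (1), the stable matching therefore eventually pairs the values of $f$ and $w$ in the same order. BatchOT costs no more than pairing them in opposite orders.

The terms $M^2w^2$ and $g$ have the same sum in every matching. Dominated convergence gives
$$\liminf_{M\to\infty}\frac{(C_k^{\rm St})^2-(C_k^{\rm OT})^2}{2M}\ge\delta_k:=\mathbb E\int_0^1\hat Q_w(u)\big(\hat Q_f(u)-\hat Q_f(1-u)\big)\,du,$$
where hats denote empirical quantile functions. These converge in mean square in $L^2(0,1)$, so $\delta_k\to\|w_0\|_2^2$. Also $(C_k^{\rm St}+C_k^{\rm OT})/(2M)\to\|w_0+\varepsilon\|_2$ as $M\to\infty$.

Let $M\to\infty$, then $k\to\infty$, then $\varepsilon\to0$. This shows that the supremum of $C_k^{\rm St}-C_k^{\rm OT}$ is at least $\|w_0\|_2$.

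*Theorem 3.1.* Place the data at $Mwv$ for a unit vector $v$. The Euclidean cost has the required form with $f(x)=-\langle x,v\rangle$. Then $w_0=2Q_+$ and $\|w_0\|_2=\sqrt2$. This also gives $\Delta(\gamma)\ge\sqrt2$.

*Theorem 3.3.* Take $c_M=Mw+f(x)$, with $f$ bounded, nonnegative and 1-Lipschitz. Then
$$\|w_0\|_2^2=\operatorname{Var}f-\operatorname{Cov}\big(Q(U),Q(1-U)\big)\ge\operatorname{Var}f,$$
because an increasing and a decreasing function of $U$ have nonpositive covariance. By truncating and adding a constant, we can take $\operatorname{Var}f$ arbitrarily close to $\sigma^2$. ∎

### A.5 Large batches

From now on, $q_0=\gamma$ and the cost is Euclidean. Following Echenique et al. (2024), call a coupling of $q_0$ and $q_1$ a *stable plan* if (1) holds for any two points of its support.

**Lemma A.3.** *We have $\limsup_k(C_k^{\rm St})^2\le\sup_\pi\int\|x-y\|^2d\pi$, where $\pi$ ranges over stable plans. If there is only one stable plan, then $q_k^{\rm St}$ converges weakly to it, and the costs converge.*

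*Proof.* Take the batches to be initial segments of two infinite samples. Almost surely, their empirical laws converge weakly and in second moment. On this event, the empirical laws of the matched pairs are tight. Each subsequential limit is a coupling of $q_0$ and $q_1$, and the costs converge along the subsequence because the second moments do.

Every point in the support of a limit is a limit of matched pairs. Since (1) is a closed condition, the limit is a stable plan.

The empirical costs are bounded by $\frac2k\sum_i(\|X_i\|^2+\|y_i\|^2)$, which is uniformly integrable. Taking expectations proves both assertions. ∎

### A.6 Proof of Theorem 4.2

**The limit plan.** Let $B$ be the open centered ball with $\gamma(B)=1/2$, and let $\rho$ be its radius. Markov's inequality gives $\rho\le\sqrt{2d}$, so $M>2\rho$.

Suppose the support of a stable plan contains $(x',Mv)$ with $x'\in B$. The atom $0$ receives mass $1/2$, so the support also contains some $(x,0)$ with $\|x\|>\|x'\|$. Then $\|x'\|<\min\{\|x\|,\|x'-Mv\|\}$, contradicting (1). Hence the only stable plan sends $B$ to $0$ and its complement to $Mv$.

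By the symmetry of $B$, this plan has squared cost $d+M^2/2$, as does the independent coupling. The optimal plan sends $\{\langle x,v\rangle>0\}$ to $Mv$, so
$$W^2=d+M^2/2-\sqrt{2/\pi}\,M .$$
Part (i) follows from Lemma A.3 and $W^2\le\frac{11}{18}M^2\le\frac2\pi M^2$.

For (ii), it suffices to prove lower bounds proportional to $M$. Under $q_k^{\rm St}$, write $x_1=M\xi v$ with $\xi\in\{0,1\}$, and let $\theta_k(x)=\mathbb P(\xi=1\mid x_0=x)$. Weak convergence and $\gamma(\partial B)=0$ give
$$\int_{B^c}(1-\theta_k)\,d\gamma=\int_B\theta_k\,d\gamma\to0 .$$
Thus $\theta_k\to\mathbf 1_{B^c}$ in $L^1(\gamma)$.

**Optimal loss.** We have $x_1-x_0=(x_1-x_t)/(1-t)$ and $x_t=(1-t)(x_0+s\xi v)$, where $s=Mt/(1-t)$. Changing variables gives
$$\mathcal L_k=M\int_0^\infty\mathbb E\operatorname{Var}(\xi\mid x_0+s\xi v)\,ds=M\int_0^\infty\!\!\int\frac{h_0h_1}{h_0+h_1}\,dx\,ds .$$
Here $h_0=(1-\theta_k)\phi$ and $h_1=(\theta_k\phi)(\cdot-sv)$, with $\phi$ the Gaussian density and $0/0=0$.

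The function $ab/(a+b)$ is 1-Lipschitz in each nonnegative argument, so the inner integral converges as $k\to\infty$. Its limit does not depend on $M$ or $v$. It is positive for every $s>0$, since both limiting densities are positive on $B\setminus(B+sv)$. Fatou's lemma gives $\liminf_k\mathcal L_k\ge\ell_dM$ with $\ell_d>0$.

**Straightness.** Put $s_t^2=\mathbb E\|x_t-\mathbb Ex_t\|^2$. We show that
$$\mathcal L^2\le16\,s_0s_1S.\tag{9}$$
Let $\eta_t=z_t-(1-t)z_0-tz_1$. Then $\mathbb E\eta_t=0$, $\eta_0=\eta_1=0$ and $\int_0^1\mathbb E\|\dot\eta_t\|^2dt=S$. Cauchy–Schwarz on $[0,t]$ and on $[t,1]$ gives $\mathbb E\|\eta_t\|^2\le t(1-t)S$.

Since $z_t$ and $x_t$ have the same law at every time, expanding the squares of the two linear interpolations gives
$$t(1-t)(\mathcal L+S)=\mathbb E\|z_t-\eta_t\|^2-\mathbb E\|z_t\|^2\le t(1-t)S+2s_t\sqrt{t(1-t)S}.$$
Using $s_t\le(1-t)s_0+ts_1$ at $t=s_0/(s_0+s_1)$ proves (9). In our example $s_0=\sqrt d$ and $s_1=M/2$, so $\liminf_kS_k\ge\ell_d^2M/(8\sqrt d)$.

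**Transport cost.** Let $P$ be the orthogonal projection onto $v^\perp$. Since $Px_1=0$, we have $Pu_t(x)=-Px/(1-t)$ for $p_t$-almost every $x$. Hence $Pz_t=(1-t)Pz_0$. It follows that $(Pz_0,z_t)$ and $(Px_0,x_t)$ have the same law for $t<1$, and by continuity for $t=1$.

Write $z_1=M\zeta v$ and $Z=\langle z_0,v\rangle$, and let $\Omega=\{\|Pz_0\|>\rho\}$. The event $\Omega$ is independent of $Z$ and has positive probability when $d\ge2$. Moreover,
$$\mathbb P(\Omega,\zeta=0)=\mathbb P(\|Px_0\|>\rho,\ \xi=0)\to0 .$$
With $Z_\pm$ the positive and negative parts of $Z$,
$$\frac{\mathcal E_k}{2M}=\mathbb E[Z_+-Z\zeta]\ge\mathbb E[Z_-\zeta\mathbf 1_\Omega]\ge\frac{\mathbb P(\Omega)}{\sqrt{2\pi}}-\mathbb P(\Omega,\zeta=0)^{1/2}.$$
The right side tends to a positive constant depending only on $d$. ∎

### A.7 Proof of Theorem 4.3

For $h\in L^2(\gamma)$ with quantile function $Q_h$ and standard deviation $\operatorname{sd}(h)$, define
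$$I_h(u)=\int_u^1e^{-Q_h(s)}\,ds .$$
By rearrangement, $\int_Ae^{-h}d\gamma\ge I_h(u)$ whenever $\gamma(A)\ge1-u$.

**Lemma A.4.** *We have $-\int_0^1\log I_h(u)\,du\le\int h\,d\gamma+\frac72+\log(1+\operatorname{sd}(h))$.*

*Proof.* For each integer $n$, the set $\{u:\lfloor Q_h(u)\rfloor=n\}$ is an interval. Let $\beta_n$ be its length and $u_n$ its right endpoint. On this interval, $I_h(u)\ge(u_n-u)e^{-Q_h(u)-1}$. Integrating gives
$$-\int_0^1\log I_h\le\int h\,d\gamma+2+\sum_n\beta_n\log(1/\beta_n).$$
The sum is the differential entropy of $\lfloor h\rfloor+U$, for an independent uniform $U$. This variable differs from $h$ by at most $1$, so its standard deviation is at most $1+\operatorname{sd}(h)$. Gaussians maximize entropy at a given variance, so the sum is at most $\frac12\log(2\pi e)+\log(1+\operatorname{sd}(h))$. Finally, $\frac12\log(2\pi e)<\frac32$. ∎

**Potentials.** Write $T=\nabla\varphi$ with $\varphi$ convex, and put
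$$a(x)=\|x\|^2-2\varphi(x),\qquad b(z)=\|z-T(z)\|^2-a(z).$$
Then $\int(a+b)\,d\gamma=W^2$, and
$$\|x-T(z)\|^2-a(x)-b(z)=2\big[\varphi(x)-\varphi(z)-\langle T(z),x-z\rangle\big].$$
The standard bounds for a convex function with $L$-Lipschitz gradient give
$$\tfrac1L\|T(x)-T(z)\|^2\le\|x-T(z)\|^2-a(x)-b(z)\le L\|x-z\|^2.\tag{10}$$
Almost everywhere, $\nabla a(x)=2(x-T(x))$ and $\nabla b(z)=-2\nabla T(z)^{\mathsf T}(z-T(z))$. The Gaussian Poincaré inequality $\operatorname{Var}_\gamma h\le\int\|\nabla h\|^2d\gamma$ therefore yields
$$\operatorname{sd}(a)\le2W,\qquad\operatorname{sd}(b)\le2LW.\tag{11}$$

**The defect.** Let $\pi$ be a stable plan, and let $R$ be the quantile function of $\|x-y\|^2$ under $\pi$. Fix $u\in(0,1)$. The closed set
$$\Sigma=\{(x,y)\in\operatorname{supp}\pi:\|x-y\|^2\ge R(u)\}$$
has mass at least $1-u$. Let $A$ be its first projection, and let $A'$ be the preimage under $T$ of its second projection. Both are Borel sets of Gaussian measure at least $1-u$.

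For $x\in A$ and $z\in A'$, stability and (10) give
$$R(u)\le\|x-T(z)\|^2\le a(x)+b(z)+L\|x-z\|^2.$$
Apply (4) with $f=(a-R(u))/(4L)$ on $A$ and $g=b/(4L)$ on $A'$, both infinite elsewhere. This gives
$$\frac{R(u)}{4L}\le-\log I_{a/(4L)}(u)-\log I_{b/(4L)}(u).$$
Integrating over $u$ and using Lemma A.4 and (11), we obtain $\int\|x-y\|^2d\pi\le W^2+\Lambda$. Lemma A.3 and (2) now prove the first assertion.

**Distance to the Brenier map.** Let $(X,Y)$ be any coupling of $\gamma$ and $q_1$. On an enlarged probability space we can write $Y=T(Z)$ with $Z\sim\gamma$. Taking expectations in the first inequality of (10) gives
$$\mathbb E\|Y-T(X)\|^2\le L\big(\mathbb E\|X-Y\|^2-W^2\big).$$
The right side equals $L\mathcal D_k$ for $(x_0,x_1)$, and equals $L\mathcal E_k\le L\mathcal D_k$ for $(z_0,z_1)$. This proves the second assertion. ∎
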